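# GEOMETRY-AWARE DIFFUSION WHEN THE DENSITY IS SMOOTHER THAN THE MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax theory for distributions on an unknown $d$-dimensional, $\beta$-smooth manifold assumes that the density has smoothness $\alpha\le\beta-1$. We remove this restriction. Under $\gamma$-Hölder integral probability metrics with $\gamma\le1$, and for every real $\beta\ge2$, a diffusion model whose score class is built on an estimated volume measure attains the rate $n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+n^{-\beta\gamma/d}$ for all $\alpha>0$. In Wasserstein distance, this improves the earlier guarantee polynomially whenever $d\ge3$ and $\alpha>\beta-1$. We then determine the minimax rate for all $\alpha>0$, $\beta>1$ and $\gamma>0$, and attain it by training on a calibrated data set. Smoothness of the density helps up to an explicit ceiling, which exceeds $2(\beta-1)$ and is finite exactly when $d>2(1+\sqrt5)(\beta-1)$. All rates hold up to logarithmic factors.

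## 1 INTRODUCTION

Diffusion models are often trained on data whose intrinsic dimension is far below the ambient one. The standard statistical model draws $n$ points from an $\alpha$-smooth density on an unknown $\beta$-smooth manifold of dimension $d$. When $\alpha\le\beta-1$, Tang & Yang (2023) showed that the minimax rate in the $\gamma$-Hölder integral probability metric (IPM) is, up to logarithms,

$$n^{-1/2}+n^{-\frac{\alpha+\gamma}{2\alpha+d}}+n^{-\frac{\beta\gamma}{d}}.\tag{1}$$

Anonymous (2027, Theorem 3.4) attained (1) with a diffusion model by reconstructing the manifold, perturbing the data along its normals, and projecting the output. That theorem assumes $\gamma\le1$, an integer $\beta\ge2$, a connected manifold, and again $\alpha\le\beta-1$.

The last condition has a natural origin. In a chart, the density is multiplied by an area element with only $\beta-1$ derivatives. Yet a Gibbs law with a smooth ambient potential has a smooth density however rough its support is. For such a law on a $C^2$ manifold with $d\ge3$, the bound (1) must be used with $\alpha=1$ and gives only $n^{-2/(d+2)}$ in $W_1$. We therefore ask: *How much smoothness of the density can a generative model exploit when the manifold is unknown and less smooth?*

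The area element is determined by the manifold, whose points are observed without noise. It can therefore be estimated geometrically, leaving only the smooth density to be learned from frequencies. This strategy has a limit. Wrinkles finer than the sample spacing add area, and hence probability mass, but they are visible only through unusually close pairs of observations. We find the exact balance between these effects.

Our contributions are the following.

- For $\gamma\le1$, score matching on the observations attains (1) for **every** $\alpha>0$. This holds for all real $\beta\ge2$, and for all $\beta>1$ if $d\ge4$, without connectedness. In the example above with $d\ge5$, the rate improves to $n^{-2/d}$.
- For all $\alpha>0$, $\beta>1$ and $\gamma>0$, we attain the rate (2) below, in which $\alpha$ is capped at an explicit ceiling $\alpha_*$ instead of at $\beta-1$.
- We prove a matching lower bound over the whole parameter range. The ceiling is forced even by uniform distributions.

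**Related Work** Our starting point is Anonymous (2027), from which we take the geometry-first design and the selection of a reconstruction from a countable dense family. Diffusion rates on manifolds were also obtained by Tang & Yang (2024), Azangulov et al. (2024) and Fu et al. (2026). Azangulov et al. already build scores on estimated geometry. Stéphanovitch (2025) treats all $\gamma\ge1$ simultaneously when $\alpha=\beta-1$.

The closest statistical results are those of Tang & Yang (2023) and Divol (2022). Divol estimates the volume measure in Wasserstein distance at rate $(\log n/n)^{\beta/d}$ for integer $\beta\ge2$. This covers uniform targets at $\gamma=1$, but his theorem for unknown densities requires $\alpha\le\beta-1$. The pointwise bound of Berenfeld & Hoffmann (2021) likewise depends on $\alpha\wedge(\beta-1)$.

Several tools are borrowed. The passage from blockwise score error to distribution error is due to Oko et al. (2023) and Tang & Yang (2024). Gao & Jiao (2026) control a score by the relative entropy of a piecewise polynomial approximation. Fitting a law to regularized wavelet moments follows Tang & Yang (2023). Our area correction draws on quadratic functional estimation (Bickel & Ritov, 1988), split-sample volume correction (Arias-Castro et al., 2016), and close-pair variance estimation (Shen et al., 2020; Aronow & Lopatto, 2026). The lower bound combines Assouad's method (Tsybakov, 2009) with a form of local nondeterminism (Berman, 1973).

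## 2 PRELIMINARIES

Fix integers $1\le d<D$ and reals $\alpha>0$, $\beta>1$, $L\ge1$, and put $b=\beta-1$. For $s>0$, $C^s$ denotes $C^{k,s-k}$ with $k=\lceil s\rceil-1$. Constants may depend on $(d,D,\alpha,\beta,\gamma,L)$, and $n$ is sufficiently large. The symbols $\widetilde O$ and $\lesssim_{\log}$ hide powers of $\log n$.

### 2.1 Geometric and distributional setup

**Assumption 2.1** (Manifold)**.** *The set $\mathcal M\subset\overline B(0,L)\subset\mathbb R^D$ is nonempty and compact. For each $x\in\mathcal M$ there are orthonormal coordinates centered at $x$ in which $\mathcal M$ coincides, within $B(x,1/L)$, with the graph of a map $G:\mathbb R^d\to\mathbb R^{D-d}$ satisfying $G(0)=0$, $\nabla G(0)=0$ and $\|G\|_{C^\beta}\le L$.*

**Assumption 2.2** (Density)**.** *The target is $p_*=f\,\mathrm{vol}_{\mathcal M}$, where $\|f\|_{C^\alpha(\mathbb R^D)}\le L$ and $f\ge1/L$ on $\mathcal M$.*

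Let $\mathcal P$ be the class of these laws. When $\alpha\le\beta$, a function that is $C^\alpha$ in charts has a $C^\alpha$ ambient extension: extend it constantly in the last $D-d$ coordinates and use a partition of unity. Thus, for large $L$, $\mathcal P$ contains the model of Anonymous (2027). When $\beta<2$, the reach may be zero.

### 2.2 Hölder integral probability metrics

Write $\mu(g)=\int g\,d\mu$ and

$$d_\gamma(\mu,\nu)=\sup\{|\mu(g)-\nu(g)|:\|g\|_{C^\gamma(\mathbb R^D)}\le1\}.$$

For $\gamma\le1$ and laws on a fixed ball, this is equivalent to optimal transport with cost $|x-y|^\gamma$.

### 2.3 Ornstein–Uhlenbeck process

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$. Started from a law $p$, its density $p_t$ is that of $e^{-t}Z+\sigma_t\xi$, where $Z\sim p$ and $\xi\sim N(0,I_D)$ are independent and $\sigma_t^2=1-e^{-2t}$. We use $\tau=n^{-2\beta}$, $t_k=2^k\tau$ and blocks $I_k=[t_k,t_{k+1})$, ending at the grid point $T\in[\log n,2\log n)$.

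### 2.4 Score matching and the reverse process

An *admissible network* on $I_k$ is a ReLU network in $(x,t)$ with at most $n^C$ parameters, clipped coordinatewise at $C_V\sqrt{\log n}/\sigma_{t_k}$. Here $C$ and $C_V$ are large constants. Define

$$\ell_{k,S}(z)=\int_{I_k}\mathbb E\Big|S(e^{-t}z+\sigma_t\xi,t)+\frac{\xi}{\sigma_t}\Big|^2dt,\qquad \mathcal E_k^p(S)=\int_{I_k}\|S(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}^2dt.$$

The difference $p(\ell_{k,S})-\mathcal E_k^p(S)$ does not depend on $S$ (Vincent, 2011).

Given a training measure $\mu$ and finite classes $\mathcal S_k$ of admissible networks, let $\widehat S_k$ minimize $\mu(\ell_{k,S})$ over $\mathcal S_k$. Put $\widehat S=\widehat S_k$ on $I_k$ and solve

$$dY_s=\{Y_s+2\widehat S(Y_s,T-s)\}\,ds+\sqrt2\,d\overline B_s,\qquad Y_0\sim N(0,I_D).$$

The estimator $\widehat p$ is the law, given the data, of the projection of $Y_{T-\tau}$ onto $\mathbb B=\overline B(0,L+1)$.

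## 3 MAIN RESULTS

### 3.1 Assumptions and exponents

The estimators know $(d,\alpha,\beta,L)$ but do not depend on $\gamma$. The observations are split into parts of comparable size, the first being the *geometry sample*. Define

$$\kappa=\frac{2b(d+4b)}{d^2},\qquad \alpha_*=\begin{cases}\dfrac{\kappa d}{1-2\kappa},&\kappa<1/2,\\[1ex] \infty,&\kappa\ge1/2,\end{cases}\qquad \bar\alpha=\min\{\alpha,\alpha_*\},$$

and

$$\rho_n(\gamma)=n^{-1/2}+n^{-\frac{\bar\alpha+\gamma}{2\bar\alpha+d}}+n^{-\frac{\min\{\beta\gamma,\ \beta+\gamma-1\}}{d}}.\tag{2}$$

Always $\alpha_*>2b$, and $\alpha_*$ is finite exactly when $d>2(1+\sqrt5)b$. If $\alpha\le b$, then (2) is of the same order as (1).

### 3.2 Score estimation

At small noise we use the scores of piecewise polynomial densities with respect to an estimated volume measure. The geometry is frozen before training, so only the polynomial coefficients contribute to the estimation error.

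**Theorem 3.1** (Score estimation)**.** *Let $h_0=\min\{n^{-1/(2\alpha+d)},n^{-(d-4b)/d^2}\}$. There are classes $\mathcal S_k$, determined by the geometry sample, such that training on the empirical measure of the second sample gives, uniformly in $k$ and $p_*\in\mathcal P$,*

$$\mathbb E\,\mathcal E_k^{p_*}(\widehat S_k)=\widetilde O\Big(\frac1{n(\sigma_{t_k}\vee h_0)^d}+\frac{n^{-2\beta/d}}{\sigma_{t_k}^2}\Big).$$

### 3.3 Distribution estimation

**Theorem 3.2** (Distribution recovery)**.** *Let $\alpha>0$ and $\beta>1$ be arbitrary. The following bounds are uniform over $p_*\in\mathcal P$.*

1. *If $\beta\ge2$ or $d\ge4$, the diffusion model of Theorem 3.1 satisfies, for every $\gamma\in(0,1]$,*
$$\mathbb E\,d_\gamma(\widehat p,p_*)=\widetilde O\big(n^{-1/2}+n^{-\frac{\alpha+\gamma}{2\alpha+d}}+n^{-\frac{\beta\gamma}d}\big).$$
2. *In all cases, there is a finitely supported training measure $\widetilde p$, computed from the observations, and there are deterministic classes $\mathcal S_k$, such that for every $\gamma>0$,*
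$$\mathbb E\,d_\gamma(\widetilde p,p_*)+\mathbb E\,d_\gamma(\widehat p,p_*)=\widetilde O(\rho_n(\gamma)).$$

**Theorem 3.3** (Lower bound)**.** *If $L\ge L_0(d,D,\alpha,\beta)$, then for every $\gamma>0$,*

$$\inf_{\widehat p}\sup_{p_*\in\mathcal P}\mathbb E\,d_\gamma(\widehat p,p_*)\gtrsim(\log n)^{-4}\rho_n(\gamma),$$

*where the infimum is over all estimators.*

Both parts of Theorem 3.2 are therefore minimax optimal up to logarithms. In the first part, score matching learns the density. In the second, the statistical work lies in constructing $\widetilde p$, and the diffusion reproduces that measure.

**Remark 3.4.** *Let $\gamma\le1$. If $\mathcal M$ is known, the proof of the first part applies with the true volume measure, polynomial bandwidth $(\log n/n)^{1/(2\alpha+d)}$ and $\tau=n^{-1/\gamma}$. It gives $\widetilde O(n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)})$ for every $\alpha>0$. If $\mathcal M$ is unknown, the output can be projected onto the reconstruction $\widetilde{\mathcal M}$ of Lemma A.1 at no cost in rate, because $|\Pi_{\widetilde{\mathcal M}}y-z|\le2|y-z|+\operatorname{dist}(z,\widetilde{\mathcal M})$.*

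## 4 EXAMPLES

Table 1 compares (2) with the bound obtained from (1) by lowering $\alpha$ to $\beta-1$. The entries are computed from the theorems; we report no simulations.

Table 1: Exponent $a$ in the rate $n^{-a}$. Larger is better.

| $d$ | $\beta$ | $\alpha$ | $\gamma$ | $\alpha_*$ | Earlier bound | Minimax |
|---|---|---|---|---|---|---|
| 6 | 2 | 3 | 1 | $\infty$ | 1/4 | **1/3** |
| 6 | 3 | 12 | 1 | $\infty$ | 3/10 | **13/30** |
| 3 | 2 | 6 | 3/4 | $\infty$ | 7/20 | **9/20** |
| 3 | 5/4 | 2 | 1 | 6/5 | 5/14 | **11/27** |
| 12 | 2 | 10 | 5 | 24/5 | 3/7 | **49/108** |

The ceiling determines the last two rows. There, formula (1) with unrestricted $\alpha$ would give $5/12$ and $15/32$, which no estimator attains.

## 5 DISCUSSION AND FUTURE WORK

The condition $\alpha\le\beta-1$ is not a statistical barrier. For $\beta\ge2$ and $\gamma\le1$, the familiar formula holds for every $\alpha$. In general it must be corrected to (2), which accounts for the area hidden between sample points.

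Our results concern statistical rates. The reconstruction and the minimizations are not claimed to be efficient. The networks have polynomial size with an exponent depending on $D$, so they are larger than the sparse networks of Anonymous (2027). We do not determine the logarithmic factors or adapt to unknown smoothness. We also leave open whether score matching on the raw observations attains (2) over the whole parameter range.

## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been independently refereed.

## REFERENCES

Anonymous. Geometry-aware diffusion through anisotropic perturbations. Submission to ICLR, 2027.

E. Arias-Castro, B. Pateiro-López, and A. Rodríguez-Casal. Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333, 2016.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

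I. Azangulov, G. Deligiannidis, and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. *Electronic Journal of Statistics*, 15, 2021.

S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 23, 1973.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 2022.

G. Fu, T. Suzuki, W. S. Lee, and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.

Y. Gao and Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.

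Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

A. Stéphanovitch. Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587, 2025.

R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Annals of Statistics*, 51, 2023.

R. Tang and Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.

H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.

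D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

# APPENDIX

**Overview.** Section A constructs normal coordinates around an estimated manifold. Section B proves Theorem 3.1 and the first part of Theorem 3.2. Section C proves the second part, and Section D proves the lower bound. The lemmas stated along the way are proved in Section E.

## A NOTATION AND ESTIMATED GEOMETRY

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For the upper bounds we use three independent samples of size $n$, which changes only constants.

Assumption 2.1 gives a bounded total volume and $\mathrm{vol}_{\mathcal M}(B(x,r))\asymp r^d$ for $x\in\mathcal M$ and $r\le1$. Set

$$\epsilon=(C_0\log n/n)^{1/d},\qquad \theta(r)=(\epsilon/r)^{d/2},\qquad \|F\|_\star=\|F(\epsilon\,\cdot)\|_{C^\beta}.$$

Let $\mathcal G$ be the event that the geometry sample is $\epsilon$-dense in $\mathcal M$. For large $C_0$, a union bound over a net gives $\mathbb P(\mathcal G^c)\le1/n$.

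Fix a smooth even kernel $K$ supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil2\beta\rceil$. Put $K_s=s^{-d}K(\cdot/s)$.

### A.1 Reconstruction

Fix a sequence that is Hausdorff-dense among the manifolds of Assumption 2.1. Let $\widetilde{\mathcal M}$ be its first member that passes within $\epsilon^\beta$ of every point of the geometry sample and lies within $2\epsilon$ of that sample. Such a member exists on $\mathcal G$. If there is none, take the first member. Since there are countably many possible values, all later choices depending on $\widetilde{\mathcal M}$ are measurable.

**Lemma A.1.** *There are constants $r_1,C_1>0$ with the following properties. In the coordinates at any $\tilde x\in\widetilde{\mathcal M}$, one can construct from $\widetilde{\mathcal M}$ a smooth map $\widehat G:\mathbb R^d\to\mathbb R^{D-d}$ with*

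$$\|\nabla\widehat G\|_\infty\le\tfrac14,\qquad \|\nabla^k\widehat G\|_\infty\le C_k(1+\epsilon^{\beta-k}),\tag{A.1}$$

*whose graph in $B(\tilde x,r_1)$ lies within $C_1\epsilon^\beta$ of $\widetilde{\mathcal M}$. On $\mathcal G$, we have $d_H(\mathcal M,\widetilde{\mathcal M})\le C_1\epsilon^\beta$, and $\mathcal M$ coincides in $B(\tilde x,r_1)$ with the graph of a map $G$ satisfying $\|G-\widehat G\|_\star\lesssim\epsilon^\beta$.*

### A.2 Normal coordinates

For $u\in\mathbb R^d$ and $w\in\mathbb R^{D-d}$ with $|w|<\epsilon$, let

$$\Xi(u,w)=\big(u-\nabla\widehat G(u)^\top w,\ \widehat G(u)+w\big).$$

By (A.1), $\|\nabla\Xi-I\|\le1/4+o(1)$, so $\Xi$ is injective. Define the known quantities

$$\mathsf N=\partial_w\Xi,\quad \mathsf n=\mathsf N^\top\mathsf N,\quad \Gamma=\mathsf n^{-1}\mathsf N^\top\partial_u\Xi,\quad \mathsf T=\partial_u\Xi-\mathsf N\Gamma,\quad \mathsf g=\mathsf T^\top\mathsf T,\quad j=\sqrt{\det\mathsf g}.$$

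The area element of the graph of $\widehat G$ is $j(u,0)$.

**Lemma A.2.** *On $\mathcal G$, the graph of $G$ is parametrized bijectively by $x(u)=\Xi(u,E(u))$, where $\|E\|_\star\lesssim\epsilon^\beta$. Evaluated at $(u,E(u))$, the coefficients satisfy*

$$\|\mathsf n\|_\star+\|\mathsf g^{-1}\|_\star\lesssim1,\qquad \|\epsilon\Gamma\|_\star\lesssim\epsilon^\beta,\qquad j\asymp1,\qquad |j-j(u,0)|\lesssim\epsilon^\beta+\epsilon^{2b}.$$

*With $A=\nabla E+\Gamma=O(\epsilon^b)$, the area element of $x$ is*

$$J(u)=j\cdot\Big\{1+\tfrac12\operatorname{tr}(\mathsf g^{-1}A^\top\mathsf nA)+O(\epsilon^{4b})\Big\}.\tag{A.2}$$

### A.3 Candidate densities

Let $\epsilon\le h\le\epsilon^{d/(2\alpha+d)}$, so that $h^\alpha+n^{-1/2}\lesssim\theta(h)$. Choose an $h$-net $\{x_i\}$ of $\widetilde{\mathcal M}$ with $O(h^{-d})$ points, and put $B_i=B(x_i,C_2h)$ for a large constant $C_2$.

Let $\mathcal F_i$ consist of the polynomials in $x-x_i$ of degree less than $\alpha$ whose coefficients are multiples of $1/n$ bounded by a large constant, and which are at least $1/(2L)$ on $B_i$. Then $\log|\mathcal F_i|\lesssim\log n$. On $\mathcal G$, rounding the Taylor polynomial of $f$ gives $P_i^*\in\mathcal F_i$ with

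$$\sup_{B_i}|P_i^*-f|\lesssim\theta(h).\tag{A.3}$$

These polynomials are ambient, so their degree is not limited by $\beta$.

## B PROOF OF THEOREM 3.1 AND THEOREM 3.2(1)

We use three general facts about diffusion models.

**Lemma B.1.** *For each law $q$ on $\mathbb B$ and each $k$, there is an admissible network $S_{q,k}$ such that, for every law $p$ on $\mathbb B$,*
$$\mathcal E_k^p(S_{q,k})\lesssim\mathrm{KL}(p_{t_k}\|q_{t_k})+n^{-2}.$$

**Lemma B.2.** *If $\mathcal S_k$ is fixed and the training measure is the empirical measure of $n$ draws from a law $p$ on $\mathbb B$, then*
$$\mathbb E\,\mathcal E_k^p(\widehat S_k)\lesssim_{\log}\min_{S\in\mathcal S_k}\mathcal E_k^p(S)+\frac{\log(2|\mathcal S_k|)}n.$$
*Moreover, $\mathcal E_k^p(S)\lesssim\log^2n$ for every admissible $S$.*

**Lemma B.3.** *For every law $p$ on $\mathbb B$, all admissible $\widehat S_k$ and all $\gamma\in(0,1]$,*
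$$d_\gamma(\widehat p,p)\lesssim_{\log}n^{-1}+\tau^{\gamma/2}+\sum_k\sigma_{t_k}^\gamma\min\{1,\mathcal E_k^p(\widehat S_k)^{1/2}\}.$$

### B.1 Score classes

For a law $q$ on $\mathbb B$, let $q^+=(1-n^{-1})q+n^{-1}\mathrm{Unif}(\mathbb B)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I_D)$ density. For $y\in\mathcal M$, Jensen's inequality shows that the average of $\varphi_{\sigma_t}(x-e^{-t}y')$ over $y'\in B(y,\sigma_t)$ is at least $e^{-1/2}\varphi_{\sigma_t}(x-e^{-t}y)$. Hence $p_{*,t}/q_t^+\lesssim n\sigma_t^{-D}$.

Using $z\log z-z+1\lesssim(1+\log_+z)(\sqrt z-1)^2$ and $\mathsf H^2(q,q^+)\le2/n$, Lemma B.1 gives

$$\mathcal E_k^{p_*}(S_{q^+,k})\lesssim_{\log}\mathsf H^2(p_{*,t_k},q_{t_k})+n^{-1}.\tag{B.1}$$

Take $h=\min\{\epsilon^{d/(2\alpha+d)},\epsilon^{1-4b/d}\}$. This equals $h_0$ up to logarithms and satisfies $\epsilon^{2b}\le\theta(h)$. Write $t=t_k$ and $\sigma=\sigma_{t_k}$.

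**Large noise: $\sigma\ge h$.** Let $q$ be the empirical measure of the geometry sample and put $\mathcal S_k=\{S_{q^+,k}\}$. Covering $\mathcal M$ by $O(\sigma^{-d})$ balls of radius $\sigma$ gives

$$\mathbb E\,\mathsf H^2(p_{*,t},q_t)\le\int\frac{\operatorname{Var}q_t(x)}{p_{*,t}(x)}\,dx\le\frac1n\int\sup_{y\in\mathcal M}\varphi_\sigma(x-e^{-t}y)\,dx\lesssim\frac1{n\sigma^d}.$$

With (B.1), this proves Theorem 3.1 on these blocks.

**Small noise: $\sigma<h$.** Choose a bounded number of centers $\tilde x_l\in\widetilde{\mathcal M}$ and uniformly Lipschitz functions $\chi_l\ge0$, supported in $B(\tilde x_l,r_1/2)$, with $\sum_l\chi_l^2=1$ on a fixed neighborhood of $\widetilde{\mathcal M}$. With $\widehat G_l$ from Lemma A.1, set

$$\widehat\nu=\sum_l\chi_l^2\,\mathrm{vol}_{\operatorname{graph}\widehat G_l}.$$

Let $\widetilde f$ range over the functions that agree with a member of $\mathcal F_i$ on the Voronoi cell of each $x_i$. Let $\mathcal S_k$ consist of the networks $S_{q^+,k}$ with $q\propto\widetilde f\,\widehat\nu$. Then $\log|\mathcal S_k|\lesssim h^{-d}\log n$.

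On $\mathcal G$, choose the polynomials in (A.3). The measures $p_*$ and $\widetilde f\,\widehat\nu$ are the images of the densities

$$\pi(l,u)=(\chi_l^2f)(x_l(u))\,J_l(u),\qquad \pi'(l,u)=(\chi_l^2\widetilde f)(\Xi_l(u,0))\,j_l(u,0)$$

under $(l,u)\mapsto x_l(u)$ and $(l,u)\mapsto\Xi_l(u,0)$, respectively. These two points are $O(\epsilon^\beta)$ apart, and $f$ varies between them by $O(\epsilon^{\beta(\alpha\wedge1)})=O(\epsilon^\beta+h^\alpha)$. Lemma A.2 and (A.3) therefore give

$$\|\sqrt\pi-\sqrt{\pi'}\|_2\lesssim\theta(h)+\epsilon^\beta+\epsilon^{2b}.$$

Normalizing $\pi'$ at most doubles this distance. The forward Gaussian kernels started at the two points are at Hellinger distance $O(\epsilon^\beta/\sigma)$. By data processing,

$$\mathsf H(p_{*,t},q_t)\lesssim\theta(h)+\epsilon^\beta/\sigma.$$

Apply (B.1) and Lemma B.2 conditionally on the geometry sample. Since $\theta(h)^2=\epsilon^d/h^d$, and $\mathcal G^c$ contributes $\widetilde O(1/n)$, Theorem 3.1 follows. □

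### B.2 Score to distribution error

For $\gamma\le1$ we have $\sigma^\gamma\min\{1,\epsilon^\beta/\sigma\}\le\epsilon^{\beta\gamma}$. There are $O(\log n)$ blocks, so Theorem 3.1, Lemma B.3 and Jensen's inequality give

$$\mathbb E\,d_\gamma(\widehat p,p_*)\lesssim_{\log}n^{-1/2}+h^\gamma\theta(h)+\epsilon^{\beta\gamma}.$$

If $h=\epsilon^{d/(2\alpha+d)}$, the middle term is $h^{\alpha+\gamma}$, as required. Otherwise $h=\epsilon^{1-4b/d}<1$, so $d>4b$. Either hypothesis of Theorem 3.2(1) then gives $d\ge4$, and

$$h^\gamma\theta(h)=\epsilon^{\gamma+2b(1-2\gamma/d)}\le\epsilon^{\gamma+b}\le\epsilon^{\beta\gamma}.\qquad\square$$

## C PROOF OF THEOREM 3.2(2)

It suffices to treat $\gamma\le d/2$, since larger $\gamma$ gives a weaker metric and $\rho_n(d/2)\asymp n^{-1/2}$. In this section we take $h=\epsilon^{d/(2\bar\alpha+d)}$ in Section A.3, so that $\theta(h)=h^{\bar\alpha}$. The inequality $\bar\alpha/(2\bar\alpha+d)\le\kappa$ is equivalent to

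$$\epsilon^{2b}\theta(h)^{4b/(d+4b)}\le\theta(h).\tag{C.1}$$

Fix compactly supported orthonormal wavelets on $\mathbb R^D$ with more than $\beta+d+2$ derivatives and vanishing moments. For dyadic $r\le1$, let $\Psi_r$ contain the wavelets of scale $r$, normalized in supremum norm. Include the scaling functions in $\Psi_1$.

A function in the unit ball of $C^\gamma$ has a uniformly convergent expansion whose coefficients at scale $r$ are $O(r^\gamma)$ (Meyer, 1992). The supports at each scale have bounded overlap. Hence, for probability measures $\mu$ and $\nu$,

$$d_\gamma(\mu,\nu)\lesssim\epsilon^{\beta\gamma}+\sum_{\epsilon^\beta\le r\le1}r^\gamma\sum_{\psi\in\Psi_r}|\mu(\psi)-\nu(\psi)|.\tag{C.2}$$

We shall estimate the moments at scale $r$ with total error

$$e(r)=\begin{cases}\theta(r),&h\le r\le1,\\ \theta(h)+\epsilon^b\theta(r)+\epsilon^{2b}\theta(r)^{4b/(d+4b)},&\epsilon\le r<h,\\ \theta(h)+\epsilon^\beta/r,&\epsilon^\beta\le r<\epsilon.\end{cases}$$

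For $r<h$, call $\psi\in\Psi_r$ *active* if its support comes within $C_1\epsilon^\beta$ of $\widetilde{\mathcal M}$. Assign it to a net point $x_i$ at distance $O(h)$ from its support. Each resulting group has $O((h/r)^d)$ members.

### C.1 Correcting the area with close pairs

Fix an active $\psi$ assigned to $x_i$ and a polynomial $P\in\mathcal F_i$. Use the coordinates of Section A.2 at $x_i$, and put

$$a=\psi P,\qquad F(u)=a(\Xi(u,0))\,j(u,0).$$

For $r<\epsilon$, define $m(\psi,P)=\int F\,du$.

For $r\ge\epsilon$, let $\lambda=\theta(r)^{2/(d+4b)}\in[\epsilon,1]$. For $x=\Xi(u,w)$ and $x'=\Xi(u',w')$, define

$$\Delta=w'-w+\Gamma\,(u'-u),\qquad \Theta(x,x')=\tfrac14F(u)\,(\Delta^\top\mathsf n\Delta)\,\operatorname{tr}\big(\mathsf g^{-1}\nabla^2K_{\lambda\epsilon}(u'-u)\big),$$

where $\Gamma,\mathsf n,\mathsf g$ are evaluated at $(u,w)$. Regard $F$ and $j$ as functions of $x$ through $\Xi^{-1}$. Using the second sample $Z_1,\dots,Z_n$, set

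$$m(\psi,P)=\int F\,du+\frac1n\sum_l\frac{a-F/j}{P}(Z_l)+\frac1{n(n-1)}\sum_{l\ne l'}\frac{\Theta(Z_l,Z_{l'})}{(Pj)(Z_l)\,(Pj)(Z_{l'})}.\tag{C.3}$$

Points outside $B_i$ or outside the range of $\Xi$ contribute zero. On $\mathcal G$ and for large $C_2$, this convention removes no part of the integrals below.

**Proposition C.1.** *Conditionally on the geometry sample, on $\mathcal G$,*
$$\mathbb E\,|m(\psi,P_i^*)-p_*(\psi)|^2\lesssim r^{2d}e(r)^2.$$

The proof uses the following bias estimate. Its exponent is $2b$ rather than $b$ because correlating two functions adds their smoothness orders.

**Lemma C.2.** *On $\mathcal G$, for $r\ge\epsilon$,*
$$\iint\Theta(x(u),x(u'))\,du\,du'=\frac12\int F\operatorname{tr}(\mathsf g^{-1}A^\top\mathsf nA)\,du+O\big(r^d(\lambda\epsilon)^{2b}\big).$$

*Proof of Proposition C.1.* Write $P=P_i^*$. All integrands in $u$ are supported in a set of volume $O(r^d)$. By (A.3), $p_*(\psi)=\mathrm{vol}_{\mathcal M}(a)+O(r^d\theta(h))$. By (A.2),

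$$\mathrm{vol}_{\mathcal M}(a)=\int F\,du+\int(a-F/j)J\,du+\frac12\int F\operatorname{tr}(\mathsf g^{-1}A^\top\mathsf nA)\,du+O(r^d\epsilon^{4b}).\tag{C.4}$$

Lemma A.2 also gives $|a-F/j|\lesssim\epsilon^\beta/r+\epsilon^{2b}$ at $x(u)$. If $r<\epsilon$, all terms after the first in (C.4) are therefore $O(r^d\epsilon^\beta/r)$, which proves that case.

Let $r\ge\epsilon$, so that $|a-F/j|\lesssim\epsilon^b$. The coordinate $u$ of an observation has density $fJ$. The single sum in (C.3) thus estimates the second term of (C.4) with bias $O(r^d\theta(h))$ and variance

$$O(\epsilon^{2b}r^d/n)=O(r^{2d}\epsilon^{2b}\theta(r)^2).$$

For the double sum, $|\Delta|\lesssim\epsilon^b|u'-u|$ gives

$$|\Theta|\lesssim\epsilon^{2b}(\lambda\epsilon)^{-d}\,\mathbf 1\{u\in\operatorname{supp}F,\ |u'-u|\le\lambda\epsilon\}.\tag{C.5}$$

Moreover, $fJ/(Pj)=1+O(\theta(h)+\epsilon^{2b})$. By (C.5) and Lemma C.2, the double sum estimates the third term of (C.4) with bias

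$$O\big(r^d\{\theta(h)+\epsilon^{4b}+(\lambda\epsilon)^{2b}\}\big).$$

The conditional mean of its kernel given either argument is $O(\epsilon^{2b})$ and vanishes outside a set of probability $O(r^d)$. The kernel has second moment $O(r^d\epsilon^{4b}(\lambda\epsilon)^{-d})$. The variance formula for U-statistics gives the bound

$$Cr^d\epsilon^{4b}\{n^{-1}+n^{-2}(\lambda\epsilon)^{-d}\}\lesssim r^{2d}\epsilon^{4b}\theta(r)^2\lambda^{-d}.$$

Finally, $\epsilon^{4b}\le(\lambda\epsilon)^{2b}$ and $\lambda^{2b}=\theta(r)\lambda^{-d/2}=\theta(r)^{4b/(d+4b)}$. □

### C.2 Selecting the polynomials

Ambient polynomials need not be identifiable from their values on $\mathcal M$. We therefore select moment vectors directly, separately at each scale.

Fix $r<h$ and one group, and condition on the first two samples. Let $m^*=(p_*(\psi))_\psi$, whose entries are bounded by $Cr^d$. Let $m^P$ be the vector $(m(\psi,P))_\psi$ clipped to that bound. Let $z$ be the vector of empirical moments of the third sample, and choose $\widehat P\in\mathcal F_i$ minimizing $|m^P-z|_2$.

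If $|v|_\infty\lesssim r^d$, then $\sum_\psi v_\psi\psi$ is $O(r^d)$ and has second moment $O(r^d|v|_2^2)$ under $p_*$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,

$$|\langle m^P-m^*,z-m^*\rangle|\le\tfrac14|m^P-m^*|_2^2+Cr^d\epsilon^d\qquad\text{for all }P\in\mathcal F_i.$$

Expanding $|m^{\widehat P}-z|_2^2\le|m^{P_i^*}-z|_2^2$ then yields

$$|m^{\widehat P}-m^*|_2^2\le3|m^{P_i^*}-m^*|_2^2+C(h/r)^dr^{2d}\theta(h)^2.$$

Clipping controls the exceptional event. By Proposition C.1 and Cauchy–Schwarz, the expected $\ell^1$ error in the group is $O(h^de(r))$ on $\mathcal G$.

Let $\widehat m_\psi$ denote the selected entries, and put $\widehat m_\psi=0$ for inactive wavelets. On $\mathcal G$, these satisfy $p_*(\psi)=0$. For $r\ge h$, let $\widehat m_\psi$ be the empirical moment. At such a scale, $O(r^{-d})$ wavelets meet $\mathcal M$, and each estimate has variance $O(r^d/n)$. Summing over groups or wavelets, we obtain at every scale

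$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\psi\in\Psi_r}|\widehat m_\psi-p_*(\psi)|\Big]\lesssim e(r).\tag{C.6}$$

### C.3 The calibrated training measure

Fix a finite family $\mathcal W$ of finitely supported laws that is $n^{-1-\beta}$-dense in $W_1$ among laws on $\overline B(0,L)$. Let $\widetilde p\in\mathcal W$ minimize

$$\mathcal D(\mu)=\sum_{\epsilon^\beta\le r\le1}\frac1{e(r)}\sum_{\psi\in\Psi_r}|\mu(\psi)-\widehat m_\psi|.$$

The map $x\mapsto(\psi(x))_{\psi\in\Psi_r}$ is $O(1/r)$-Lipschitz into $\ell^1$, and $e(r)\gtrsim n^{-1/2}$. Hence $\mathcal D(\widetilde p)\le\mathcal D(p_*)+1$. By (C.6), $\mathbb E[\mathbf 1_{\mathcal G}\mathcal D(p_*)]\lesssim\log n$. The triangle inequality and (C.2) now give

$$\mathbb E\,d_\gamma(\widetilde p,p_*)\lesssim n^{-1}+\epsilon^{\beta\gamma}+(\log n)\max_r r^\gamma e(r).$$

On each of the three ranges, $r^\gamma e(r)$ is a sum of powers of $r$, so it suffices to inspect the endpoints. Using (C.1) at $r=h$,

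$$\max_r r^\gamma e(r)\lesssim\epsilon^{d/2}+h^{\bar\alpha+\gamma}+\epsilon^{\beta+\gamma-1}+\epsilon^{\beta\gamma}\lesssim_{\log}\rho_n(\gamma).$$

Finally, train on $\widetilde p$ over any finite admissible classes containing $\{S_{\mu,k}:\mu\in\mathcal W\}$. Lemma B.1 gives $\mathcal E_k^{\widetilde p}(\widehat S_k)\lesssim n^{-2}$. Lemma B.3, applied with exponent $\gamma\wedge1$, gives

$$d_\gamma(\widehat p,\widetilde p)\lesssim_{\log}n^{-1}+n^{-\beta(\gamma\wedge1)}\lesssim\rho_n(\gamma).\qquad\square$$

## D PROOF OF THEOREM 3.3

We use a Poissonized form of Assouad's lemma.

**Lemma D.1.** *Let $\omega$ be uniform on $\{\pm1\}^M$. Given $\omega$, let $\nu_1,\dots,\nu_M$ be independent random finite measures, the law of $\nu_k$ depending only on $\omega_k$. Let $\nu_0$ be a fixed finite measure of mass at least one, and let $p$ be the normalization of $\sum_{k\ge0}\nu_k$. Suppose that functions $g_k$ and a number $\delta>0$ satisfy the following.*

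- *(a) The two laws, given $\omega_k=\pm1$, of a Poisson process with random intensity $2n\nu_k$ are within total variation $1/2$.*
- *(b) $\|\sum_k\pm g_k\|_{C^\gamma}\lesssim1$ for every choice of signs.*
- *(c) For each $k$, $\mathbb P(p\in\mathcal P,\ \omega_kp(g_k)\ge\delta)\ge7/8$.*

*Then the minimax risk over $\mathcal P$ is at least a constant times $M\delta$.*

Fix a smooth compact hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ whose intersection with $[-1,2]^d\times[-1,1]$ is $[-1,2]^d\times\{0\}$. Write $(u,y)$ for the first $d+1$ coordinates. For a scalar function $G$ supported in $(0,1)^d$, let $\mathcal M_G$ be obtained by replacing the unit cube with the graph of $G$. If $\|G\|_{C^\beta}\le1/4$ and $L$ is large, the uniform law on $\mathcal M_G$ belongs to $\mathcal P$.

Fix a nonzero smooth function $\phi_0$ with values in $[0,1]$, supported in $(0,1/2)\times(0,1)^{d-1}$, and put $\phi=\phi_0-\phi_0(\cdot-\mathbf e_1/2)$. Fix a smooth $\chi_0$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$.

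For a side length $R\le1$, pack $M=\lfloor1/R\rfloor^d$ cubes into the unit cube, and let $\phi_k$ be the copy of $\phi$ rescaled to the $k$th cube. In each construction, $\nu_k$ is the part of the unnormalized measure on the graph over that cube, and $\nu_0$ is the remainder.

### D.1 Density and support terms

On $\mathcal M_0$, take the unnormalized density $1+a\sum_k\omega_k\phi_k(u)\chi_0(y)$, where $a=c(nR^d)^{-1/2}$ and $R\in\{1,n^{-1/(2\alpha+d)}\}$. Use the test functions

$$g_k(u,y)=R^\gamma\phi_k(u)\chi_0(y).\tag{D.1}$$

The squared Hellinger distance in (a) is $O(nR^da^2)=O(c^2)$. Condition (b) holds because the supports are separated, and (c) holds with $\delta\asymp aR^{d+\gamma}$. For small $c$, this gives the lower bounds $n^{-1/2}$ and $n^{-(\alpha+\gamma)/(2\alpha+d)}$.

Next take $R=cn^{-1/d}$, $G=cR^\beta\sum_k\omega_k\phi_k$, and the volume measure of $\mathcal M_G$. Each Poisson process is nonempty with probability $O(c^d)$, so (a) holds. For $s\in\{R^\beta,R\}$, use

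$$g_k(u,y)=s^\gamma\phi_k(u)\,(y/s)\,\chi_0(y/s).$$

Condition (b) holds because $s\le R$, and (c) holds with $\delta\asymp s^{\gamma-1}R^{\beta+d}$. This gives $n^{-\beta\gamma/d}$ and $n^{-(\beta+\gamma-1)/d}$.

### D.2 Random wrinkles

It remains to prove the bound corresponding to $\alpha_*$. Assume $\kappa<1/2$, which implies $d>4b$, and fix $b'\in(b,d/4)$. For the rest of this section, set

$$\epsilon=(2n)^{-1/d},\qquad \eta=\epsilon^b/\log n,\qquad \lambda=\eta^{4/d}.$$

Thus $\eta^4=\lambda^d$ and $\eta^2=o(\lambda^{2b})$. We construct two Gaussian fields on $[0,1]^d$ with equal pointwise variances but different mean squared slopes. A common coarser field conceals the difference from close pairs.

**The common field.** Let $\varphi$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Put

$$W(u)=\sum_{l\ge4}2^{-l(1+b')}\sum_{k\in\mathbb Z^d:\ 2^{-l}k\in[1/4,3/4]^d}(\varphi\,\mathsf a_{lk})(2^lu-k),$$

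where the $\mathsf a_{lk}$ are affine functions with independent standard Gaussian coefficients. Since $b'>b$, the norm $\|W\|_{C^\beta}$ is sub-Gaussian.

**The fine fields.** Choose $\varphi_0\in C_c^\infty$ with $\sum_{k\in\mathbb Z^d}\varphi_0(\cdot-k)^2=1$. Let $V=\sum_k\xi_k\varphi_0(\cdot-k)$, with standard Gaussian coefficients independent of each other and of $W$. Fix a nonzero smooth $\chi$ supported in $[1/3,2/3]^d$, and define

$$\zeta^+(u)=W(u)+\lambda^\beta\chi(u)V(u/\lambda),\qquad \zeta^-(u)=W(u)+\lambda^\beta\chi(u)V(u/(2\lambda)).$$

Because $\lambda^b\sqrt{\log(1/\lambda)}$ is bounded, $\|\nabla\zeta^\pm\|_\infty$ is sub-Gaussian uniformly in $n$.

The field $V$ has unit variance and finite dependence range, and its covariance is $1+O(|u-u'|^2)$. Therefore the difference $\mathsf C$ between the covariance kernels of $\zeta^+$ and $\zeta^-$ satisfies, for a constant $C_3$,

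$$|\mathsf C(u,u')|\lesssim\lambda^{2b}|u-u'|^2\,\mathbf 1\{|u-u'|\le C_3\lambda\}.\tag{D.2}$$

Let $\mathsf q=\sum_k|\nabla\varphi_0(\cdot-k)|^2$, a periodic function with positive mean. Since $\mathbb E[V\nabla V]=0$,

$$\Upsilon(u):=\mathbb E|\nabla\zeta^+(u)|^2-\mathbb E|\nabla\zeta^-(u)|^2=\lambda^{2b}\chi(u)^2\big\{\mathsf q(u/\lambda)-\tfrac14\mathsf q(u/(2\lambda))\big\}.$$

Periodic averaging gives

$$\|\Upsilon\|_\infty\lesssim\lambda^{2b},\qquad \int\Upsilon\gtrsim\lambda^{2b}.\tag{D.3}$$

Let $Q^\pm$ be the law of the point configuration $\{(u_i,\zeta^\pm(u_i))\}_{i\le N}$, where, given the field, the $u_i$ form a Poisson process on $[0,1]^d$ with intensity $\sqrt{1+\eta^2|\nabla\zeta^\pm|^2}$.

**Proposition D.2.** $\mathsf H^2(Q^+,Q^-)\lesssim\lambda^{d+4b}$.

*Proof.* Let $\overline Q^\pm$ be the corresponding laws when the locations have unit intensity and are independent of the field. Call two locations *close* if they are within $C_3\lambda$. Let $\mathcal B$ be the event that a close pair exists. Given $N$, this event has $\overline Q^\pm$-probability $O(N^2\lambda^d)$, and two or more close pairs occur with probability $O(N^4\lambda^{2d})$.

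*Step 1: the effect of the area element.* Suppress the sign and put $v=\sqrt{1+\eta^2|\nabla\zeta|^2}-1$. Given the field, the likelihood ratio against unit intensity is $\mathcal L=e^{-\int v}\prod_i(1+v(u_i))$. The Poisson moment formulas give

$$\overline{\mathbb E}\Big[\Big(\mathcal L-1-\sum_iv(u_i)+\int v\Big)^2\,\Big|\,\zeta\Big]=e^{\|v\|_2^2}-1-\|v\|_2^2.$$

With $Z=\|\nabla\zeta\|_\infty$, we have $v\le\min\{\eta Z,\eta^2Z^2\}$. The right side is thus at most $\eta^8Z^8e^{\eta^2Z^2}$, whose expectation is $O(\eta^8)$. Also $|v-\eta^2|\nabla\zeta|^2/2|\le\eta^4Z^4$. Conditioning on the observed configuration yields

$$w^\pm:=\frac{dQ^\pm}{d\overline Q^\pm}=1+\frac{\eta^2}2s^\pm+\mathsf r^\pm,\qquad \|\mathsf r^\pm\|_{L^2(\overline Q^\pm)}\lesssim\eta^4,\tag{D.4}$$

where $s^\pm$ is the conditional expectation of $\sum_i|\nabla\zeta^\pm(u_i)|^2-\int|\nabla\zeta^\pm|^2$ under unit intensity. Given the locations, $\|s^\pm\|_{L^4}\lesssim N+1$. In particular,

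$$\int_{\mathcal B}(\sqrt{w^\pm}-1)^2\,d\overline Q^\pm\lesssim\eta^4\lambda^d+\eta^8\lesssim\lambda^{2d}.\tag{D.5}$$

*Step 2: configurations without a close pair.* Fix locations in $\mathcal B^c$. By (D.2), the vector $Y$ of heights has the same covariance matrix $\Sigma$ under both signs. Thus $\overline Q^+=\overline Q^-$ on $\mathcal B^c$.

For a centered scalar $U$, jointly Gaussian with $Y$, and $c=\operatorname{Cov}(Y,U)$,

$$\mathbb E[U^2\mid Y]=\mathbb EU^2+(c^\top\Sigma^\dagger Y)^2-c^\top\Sigma^\dagger c,$$

where $\Sigma^\dagger$ is the pseudoinverse. By (D.2), $\operatorname{Cov}(Y,\nabla\zeta^\pm(u))$ does not depend on the sign if $u$ is farther than $C_3\lambda$ from all locations. The same holds if $u$ is itself a location, because $\mathsf C$ vanishes to second order on the diagonal. At all these points, the two conditional mean squared slopes differ by exactly $\Upsilon(u)$.

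The remaining points have measure $O(N\lambda^d)$, and there the difference has bounded $L^2$ norm. Hence, given the locations, $\|s^+-s^-\|_{L^2}\lesssim(N+1)\lambda^{2b}$.

Now use

$$(\sqrt{w^+}-\sqrt{w^-})^2\le2(w^+-w^-)^2+\mathbf 1\{w^+<1/2\}.$$

By (D.4) and Markov's inequality, applied to the fourth moment of $s^+$ and the second moment of $\mathsf r^+$, we have $\overline Q^+(w^+<1/2)\lesssim\eta^8$. The contribution of $\mathcal B^c$ to $\mathsf H^2(Q^+,Q^-)$ is therefore

$$O(\eta^4\lambda^{4b}+\eta^8)=O(\lambda^{d+4b}).$$

*Step 3: configurations with a close pair.* By (D.5), it suffices to compare $\overline Q^+$ and $\overline Q^-$ on $\mathcal B$. Configurations with at least two close pairs contribute $O(\lambda^{2d})$.

Suppose $(u_1,u_2)$ is the only close pair. The height covariance matrices $\Sigma^\pm$ differ only in entries $(1,2)$ and $(2,1)$, and only if both points lie in $\operatorname{supp}\chi$. Assume that they do. Let $\ell$ be the minimum of one and the distance from this pair to the other locations. Then $\ell\ge|u_1-u_2|$.

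Choose the least $l\ge4$ with $4\sqrt d\,2^{-l}<\ell$, and choose $k$ with $|2^lu_1-k|_\infty\le1$. The corresponding bump in $W$ equals one at $u_1$ and vanishes at every $u_i$ with $i\ge3$. In the variable $2^lu-k$, there is an affine function equal to one at $u_1$ and zero at $u_2$ whose coefficients are $O(\ell/|u_1-u_2|)$.

Thus the height vector $\mathbf e_1$ is produced by a coefficient vector of $W$ of norm $O(\ell^{-b'}/|u_1-u_2|)$. The same holds for $\mathbf e_2$. By Cauchy–Schwarz,

$$\mathbf e_1\mathbf e_1^\top+\mathbf e_2\mathbf e_2^\top\preceq C\ell^{-2b'}|u_1-u_2|^{-2}\,\Sigma^-.$$

With (D.2), this gives $-\varrho\Sigma^-\preceq\Sigma^+-\Sigma^-\preceq\varrho\Sigma^-$, where $\varrho=C\lambda^{2b}\ell^{-2b'}$.

If $\varrho\le1/2$, the two matrices have the same range. After whitening by $\Sigma^-$ on that range, at most two eigenvalues of $\Sigma^+$ differ from one, each by at most $\varrho$. The squared Hellinger distance between the two Gaussian laws is then $O(\varrho^2)$. The same bound is trivial if $\varrho>1/2$.

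Finally,

$$\ell^{-4b'}\le1+\sum_{i\ge3}\big(|u_i-u_1|^{-4b'}+|u_i-u_2|^{-4b'}\big),$$

and each summand has a bounded integral in $u_i$ because $4b'<d$. Given $N$, integration over the locations therefore gives $O(N^3\lambda^{d+4b})$. Averaging over $N$ and using $\lambda^{2d}\le\lambda^{d+4b}$ completes the proof. □

### D.3 Completion of the lower bound

Choose an even integer $N_c$ with $N_c^d\asymp c\lambda^{-d-4b}$, for a small constant $c$, and let $R=N_c\epsilon$. Up to logarithms, $R$ equals $n^{-(1-2\kappa)/d}$, so $R\to0$.

Divide each cube of side $R$ into $N_c^d$ cells of side $\epsilon$. On a cell with corner $u_0$, put $G(u)=\epsilon\eta\,\zeta((u-u_0)/\epsilon)$, with independent fields in different cells. In the $k$th cube, use the sign $\omega_k$ on the half with smaller first coordinate and $-\omega_k$ on the other half.

There are polynomially many cells and fine-scale coefficients. With probability tending to one, all fields therefore have $C^\beta$ norm $O(\sqrt{\log n})$. On that event, $\|G\|_{C^\beta}\lesssim(\log n)^{-1/2}$, and the uniform law on $\mathcal M_G$ lies in $\mathcal P$.

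Since $2n\epsilon^d=1$, the Poisson process over a cell has law $Q^+$ or $Q^-$ after rescaling. Proposition D.2 and subadditivity of $\mathsf H^2$ over products give condition (a) of Lemma D.1. We use the test functions (D.1), which satisfy (b).

For (c), put $U_k=\int\phi_k\,(\sqrt{1+|\nabla G|^2}-1)\,du$. On the preceding event, $\nu_k(g_k)=R^\gamma U_k$, because $\int\phi=0$. Translation by $R\mathbf e_1/2$ matches cells of opposite signs. Expanding the square root, and replacing the rescaled $\phi_0$ by a constant on each cell, gives

$$\mathbb E[\omega_kU_k\mid\omega]=R^d\eta^2\Big\{\frac12\int\phi_0\int\Upsilon+O(\lambda^{2b}/N_c)+O(\eta^2)\Big\}\gtrsim R^d\eta^2\lambda^{2b}$$

by (D.3). Independence of the cells gives

$$\operatorname{Var}(U_k\mid\omega)\lesssim R^{2d}\eta^4N_c^{-d}=o(R^{2d}\eta^4\lambda^{4b}).$$

Chebyshev's inequality proves (c) with $\delta\asymp R^{d+\gamma}\eta^2\lambda^{2b}$. The minimax risk is therefore at least a constant times

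$$R^\gamma\eta^{2(d+4b)/d}\gtrsim(\log n)^{-4}\,n^{-\kappa-\gamma(1-2\kappa)/d}=(\log n)^{-4}\,n^{-\frac{\alpha_*+\gamma}{2\alpha_*+d}}.$$

Together with Section D.1, this proves Theorem 3.3. □

## E PROOFS OF TECHNICAL LEMMAS

### E.1 Proof of Lemma A.1

Let $\widetilde G$ be the graph function of $\widetilde{\mathcal M}$ at $\tilde x$. On $\mathcal G$, the two manifolds are within Hausdorff distance $2\epsilon$. Choose $x\in\mathcal M$ within $2\epsilon$ of $\tilde x$.

For a unit vector $v\in T_x\mathcal M$, the point $x+\sqrt\epsilon\,v$ lies within $O(\epsilon^{(\beta\wedge2)/2})$ of $\mathcal M$, hence of $\widetilde{\mathcal M}$, hence of $\tilde x+T_{\tilde x}\widetilde{\mathcal M}$. The angle between the two tangent planes is thus $o(1)$. By the inverse function theorem, in a ball of fixed radius around $\tilde x$, $\mathcal M$ is the graph of a map $G$ with bounded $C^\beta$ norm in the same coordinates as $\widetilde G$.

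We have $|G-\widetilde G|\lesssim\epsilon^\beta$ at the projections of the sample points, which are $\epsilon$-dense. Let $\Pi$ be the Taylor polynomial of $G-\widetilde G$ of degree $\lceil\beta\rceil-1$ at a point $u$ of a smaller fixed ball. For a constant $\Lambda\ge2$, every point of $B(u,\Lambda\epsilon)$ is within $2\epsilon$ of a projected sample point in that ball. Equivalence of norms on polynomials gives $\sup|\nabla\Pi|\le C(\Lambda\epsilon)^{-1}\sup|\Pi|$ there. Consequently,

$$\sup|\Pi|\le C(\Lambda\epsilon)^\beta+(2C/\Lambda)\sup|\Pi|.$$

Taking $\Lambda$ large proves $|G(u)-\widetilde G(u)|\lesssim\epsilon^\beta$. Varying $\tilde x$ gives the Hausdorff bound.

Multiply $G$ and $\widetilde G$ by the same smooth cutoff at scale $r_1$, equal to one on $B(0,r_1)$ and supported in $B(0,2r_1)$. The slope of $\widetilde G$ is then $O(r_1^{b\wedge1})$ everywhere. Put $\widehat G=K_\epsilon*\widetilde G$.

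For small $r_1$, Taylor's formula and the moment conditions on $K$ give (A.1), together with $\|\widehat G-\widetilde G\|_\infty\lesssim\epsilon^\beta$ and $\|\widehat G\|_{C^\beta}\lesssim1$. Interpolating between $\|G-\widehat G\|_\infty\lesssim\epsilon^\beta$ and $\|G-\widehat G\|_{C^\beta}\lesssim1$ gives the bound on $\|G-\widehat G\|_\star$. □

### E.2 Proof of Lemma A.2

The point $\Xi(u,w)$ lies on the graph of $G$ exactly when

$$w=G\big(u-\nabla\widehat G(u)^\top w\big)-\widehat G(u).$$

Since $\|\nabla G\|_\infty\le1/3$, the right side is a $1/12$-contraction in $w$. It has a unique fixed point $E(u)=O(\epsilon^\beta)$. After rescaling $u$, $w$ and the equation by $\epsilon$, the right side has bounded $C^\beta$ norm on unit balls. The implicit function theorem gives $\|E/\epsilon\|_\star\lesssim1$.

Call a function of $(u,w)$ *tame* if its derivatives of each order $k\ge0$ are $O(\epsilon^{-k})$. A tame function evaluated at $(u,E(u))$ has bounded $\|\cdot\|_\star$ norm. By (A.1), $\nabla\widehat G$ and $\epsilon\nabla^2\widehat G$ are tame, and the latter is $o(1)$.

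Put $v(u)=u-\nabla\widehat G(u)^\top E(u)$. The fixed-point equation can be rewritten as

$$\Big\{I+\int_0^1\nabla\widehat G\big(u-s\nabla\widehat G(u)^\top E(u)\big)\,ds\ \nabla\widehat G(u)^\top\Big\}E(u)=(G-\widehat G)(v(u)).$$

The matrix in braces is within $1/16$ of the identity, so its inverse has bounded $\|\cdot\|_\star$ norm. By the chain rule, the right side has $\|\cdot\|_\star$ norm $O(\epsilon^\beta)$. Hence $\|E\|_\star\lesssim\epsilon^\beta$. In particular $\nabla v=I+O(\epsilon^b)$, so $v$ is a bijection of $\mathbb R^d$ and $x$ parametrizes the whole graph.

The functions $\mathsf n$, $\mathsf g^{-1}$ and $j^{\pm1}$ are tame. The matrix $\mathsf N$ does not depend on $w$, the matrix $\partial_u\Xi$ is affine in $w$, and $\mathsf N^\top\partial_u\Xi(u,0)=0$. Thus $\epsilon\Gamma$ is linear in $w$ with tame coefficients, which gives its bound. Also $|\partial_wj|\lesssim1+\epsilon^{\beta-2}$, which gives the bound on $j-j(u,0)$.

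Finally, $\nabla x=\mathsf T+\mathsf NA$ and $\mathsf T^\top\mathsf N=0$. Therefore $J^2=\det(\mathsf g+A^\top\mathsf nA)$, and expanding the determinant proves (A.2). □

### E.3 Proof of Lemma B.1

We have $\nabla\log q_t(x)=\sigma_t^{-2}\{e^{-t}\mathbb E_q[Z\mid X_t=x]-x\}$. Derivatives of the conditional mean in $(x,t)$ are conditional covariances of $Z$ with derivatives of the Gaussian log-likelihood. Since $Z$ is bounded, the score and its first derivatives are bounded by a fixed power of $n$ on $[-n,n]^D\times[\tau,T]$.

A function in the unit Lipschitz ball on $[0,1]^{D+1}$ can be approximated uniformly within $\delta$ by a ReLU network with $O(\delta^{-D-1}\log(1/\delta))$ parameters (Yarotsky, 2017, Theorem 1). Rescale, approximate the score within $n^{-2}$, and clip to obtain $S_{q,k}$.

Under $p$, the variable $\sigma_t\nabla\log p_t(X_t)=-\mathbb E[\xi\mid X_t]$ is sub-Gaussian. For large $C_V$, clipping the true score therefore costs $O(n^{-2})$ in integrated squared error. The complement of the box is negligible, and clipping is nonexpansive. Thus

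$$\mathcal E_k^p(S_{q,k})\lesssim n^{-2}+\int_{I_k}\|\nabla\log(p_t/q_t)\|_{L^2(p_t)}^2\,dt.$$

Both densities solve the same Fokker–Planck equation and have Gaussian tails. Integration by parts identifies the integrand with $-\frac d{dt}\mathrm{KL}(p_t\|q_t)$, which is de Bruijn's identity. Integrating proves the claim. □

### E.4 Proof of Lemma B.2

Clipping and $|I_k|/\sigma_{t_k}^2\lesssim\log n$ give $0\le\ell_{k,S}\le B:=C\log^2n$. Hence also $\mathcal E_k^p(S)\le p(\ell_{k,S})\le B$.

Let $S_0$ minimize $\mathcal E=\mathcal E_k^p$ over $\mathcal S_k$. Factoring the difference of squares and applying Cauchy–Schwarz gives

$$p\big((\ell_{k,S}-\ell_{k,S_0})^2\big)\lesssim B\{\mathcal E(S)+\mathcal E(S_0)\}.$$

Let $\mu$ be the empirical measure. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$, every $S\in\mathcal S_k$ satisfies

$$|(\mu-p)(\ell_{k,S}-\ell_{k,S_0})|\le\tfrac12\{\mathcal E(S)+\mathcal E(S_0)\}+CB\,\frac{\log(2|\mathcal S_k|)+s}n.$$

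Empirical optimality then gives $\mathcal E(\widehat S_k)\le3\mathcal E(S_0)+2CB\{\log(2|\mathcal S_k|)+s\}/n$. Integrate over $s$. □

### E.5 Proof of Lemma B.3

We give the argument of Oko et al. (2023) in the form used by Anonymous (2027, Proposition C.2). Projection onto $\mathbb B$ is nonexpansive and fixes $p$. It therefore suffices to bound the transport cost $1\wedge|x-y|^\gamma$ before projection.

Let $Y^{(k)}$ be the endpoint of the reverse process that starts from $p_T$, uses the exact score at forward times above $t_k$, and uses $\widehat S$ below $t_k$. The first of these has law $p_\tau$, at cost $O(\tau^{\gamma/2})$ from $p$. The last differs from the actual sampler only in its initial law, hence by $O(e^{-T})=O(1/n)$ in total variation.

The processes defining $Y^{(k)}$ and $Y^{(k+1)}$ differ only on $I_k$. Girsanov's theorem, applied after stopping on balls and followed by lower semicontinuity, bounds the relative entropy of their path laws by $\mathcal E_k^p(\widehat S_k)$. By Pinsker's inequality, they can be coupled to share their state at forward time $t_{k+1}$ and to differ afterwards with probability at most $\min\{1,\mathcal E_k^p(\widehat S_k)^{1/2}\}$.

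Suppose $t_{k+1}\le1$. Outside an event of probability $n^{-2}$, both endpoints lie within $C\sqrt{t_{k+1}\log n}$ of the shared state. For an exact segment, this follows from the Gaussian form of the forward increment. For a segment driven by $\widehat S$, it follows from Grönwall's inequality: the initial state is $O(\sqrt{\log n})$, and both the Brownian increments and the integral of $|\widehat S|\lesssim\sqrt{(\log n)/t}$ are $O(\sqrt{t_{k+1}\log n})$.

A disagreement therefore costs $\widetilde O(\sigma_{t_k}^\gamma)$. The same bound is trivial when $t_{k+1}>1$. Summing over the blocks proves the lemma. □

### E.6 Proof of Lemma C.2

We use the following properties of the Hölder–Zygmund spaces $\mathcal C^s=B^s_{\infty,\infty}$, $s>0$ (Triebel, 1983).

- For an integer $k>s$, an equivalent norm is $\|\Phi\|_\infty+\sup_{0<|v|\le1}|v|^{-s}\|\delta_v^k\Phi\|_\infty$, where $\delta_v\Phi=\Phi(\cdot+v)-\Phi$.
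- Multiplication by a fixed function in $C_c^\infty$ is bounded on $\mathcal C^s$, and second derivatives map $\mathcal C^{s+2}$ boundedly into $\mathcal C^s$.
- The moment conditions on $K$ imply $\|K_\lambda*\Phi-\Phi\|_\infty\lesssim\lambda^{2b}\|\Phi\|_{\mathcal C^{2b}}$.

For coordinate indices $i,l$, define

$$\Phi_{il}(z)=\int F\,(\mathsf g^{-1})_{il}\,\Delta^\top\mathsf n\Delta\,du,\qquad \Delta=E(u+z)-E(u)+\Gamma z.$$

Since $r\ge\epsilon$, we have $\|F\|_\star\lesssim1$. By Lemma A.2, $\Phi_{il}$ is a bounded number of terms of the form

$$(z/\epsilon)^\iota\,\Omega(z),\qquad \Omega(z)=\int U(u)V(u+z)\,du,$$

where $\iota$ is a multi-index with $|\iota|\le2$, $U$ is supported in a ball of radius $O(r)$, and $\|U\|_\star\|V\|_\star\lesssim\epsilon^{2\beta}$.

For $k=\lceil\beta\rceil+1$ and $|v|\le\epsilon$, a change of variables moves half of the differences onto $U$:

$$|\delta_v^{2k}\Omega(z)|=\Big|\int(\delta_{-v}^kU)(u)\,(\delta_v^kV)(u+z)\,du\Big|\lesssim r^d|v|^{2\beta}.$$

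Also $\|\Omega\|_\infty\lesssim r^d\epsilon^{2\beta}$. After multiplication by a cutoff equal to one on $B(0,2)$, the function $\Phi_{il}(\epsilon\,\cdot)$ therefore has $\mathcal C^{2\beta}$ norm $O(r^d\epsilon^{2\beta})$. Two integrations by parts and the kernel bound give

$$\int\Phi_{il}\,\partial_i\partial_lK_{\lambda\epsilon}=\partial_i\partial_l\Phi_{il}(0)+O\big(r^d\epsilon^{2\beta-2}\lambda^{2b}\big).$$

Since $\Delta=Az+o(|z|)$ uniformly in $u$,

$$\sum_{i,l}\partial_i\partial_l\Phi_{il}(0)=2\int F\operatorname{tr}(\mathsf g^{-1}A^\top\mathsf nA)\,du.$$

Sum over $i,l$ and divide by four. □

### E.7 Proof of Lemma D.1

Observe conditionally independent Poisson processes with intensities $2n\nu_k$, $k\ge0$. Their total count is at least $n$ with probability $1-o(1)$. On that event, select $n$ of the points in random order. Given the measures, these points are independent with law $p$. Apply any estimator to them, and call the result $\widehat p$; define it arbitrarily if there are fewer than $n$ points.

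The processes other than the $k$th are independent of $\omega_k$ and of the $k$th process. By (a), the sign of $\widehat p(g_k)$ therefore differs from $\omega_k$ with probability at least $1/4$. With (c), the following three events hold together with probability at least $1/16$: there are at least $n$ points, $p\in\mathcal P$, and $|\widehat p(g_k)-p(g_k)|\ge\delta$.

By (b), $d_\gamma(\widehat p,p)\gtrsim\sum_k|\widehat p(g_k)-p(g_k)|$. Restrict to the first two events and take expectations. The left side is at most the worst-case risk of the estimator over $\mathcal P$, and the right side is at least $M\delta/16$. □
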